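\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\conv}{\operatorname{conv}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{The Alternating Proximity Mapping Method with Projected Extrapolation Can Diverge in Hilbert Space for Arbitrarily Small Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

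\begin{abstract}
The alternating proximity mapping method evaluates a convex-concave function $f$ on $X\times Y$ at extrapolated points, which may be infeasible. We study the obvious repair, in which $2x^{k}-x^{k-1}$ is projected onto $X$, for constant step-sizes $\tau,\sigma$ and without dual extrapolation. The projection can destroy convergence however small the step-sizes are. This happens already for $f(x,y)=\innp{Kx,y}$, where the unprojected scheme is the Chambolle--Pock method. For every value $\rho\in\,]0,1]$ of $\tau\sigma\norm{K}^{2}$ we construct two infinite-dimensional bilinear games with saddle-points. In the first, the iterates and their averages grow at least like $k^{\rho/100}$, and the error of the function value at the averages is at least of order $k^{-1+\rho/50}$. In the second, $X$ and $Y$ are bounded, neither the iterates nor their averages converge weakly, and the error is at least of order $(\log k)/k$.

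Conversely, if $f$ has a saddle-point and an $L$-Lipschitz coupling, and $\rho=\tau\sigma L^{2}<1$, then the error is $O(k^{-1+\rho})$, and it is $O((\log k)/k)$ on bounded sets. So for $\rho<1$ the worst-case order on bounded sets is exactly $(\log k)/k$, and in general the loss in the exponent is proportional to $\rho$, up to a factor of $50$.
\end{abstract}

\section{Introduction}

Let $\mathcal{H}_{1}$ and $\mathcal{H}_{2}$ be real Hilbert spaces, and let $X\subseteq\mathcal{H}_{1}$ and $Y\subseteq\mathcal{H}_{2}$ be nonempty, closed and convex. Let $f:X\times Y\to\R$ be such that all the functions $f(\cdot,y)$ and $-f(x,\cdot)$ are convex and lower semicontinuous. We consider the problem
\begin{equation}\label{eq:problem}
\underset{x\in X}{\operatorname{minimize}}~\underset{y\in Y}{\operatorname{maximize}}~f(x,y).
\end{equation}
We suppose that $f$ has a saddle-point $(x^{*},y^{*})$ and put $f^{*}:=f(x^{*},y^{*})$. We also suppose that the coupling is \emph{$L$-Lipschitz} for some $L>0$, meaning that for all $x,x'\in X$ and $y,y'\in Y$,
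\begin{equation}\label{eq:coupling}
|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le L\norm{x-x'}\norm{y-y'}.
\end{equation}
The standard example is
\begin{equation}\label{eq:bilinear}
f(x,y)=\innp{Kx,y}+g(x)-h(y),
\end{equation}
where $K\neq0$ is a bounded linear operator and $L=\norm{K}$.

Ouyang \cite{Ou} proposed the \emph{alternating proximity mapping method} for \eqref{eq:problem}. It takes a proximal step in each variable in turn, while the other variable is frozen at an extrapolated point. Convergence is proved in \cite{Ou} for \eqref{eq:bilinear}, and the case of a general $f$ is left open.

One obstacle in the general case is that $f$ is given only on $X\times Y$, whereas extrapolated points need not be feasible. For \eqref{eq:bilinear} this does not matter, since the coupling term is defined everywhere. In general there may be no convex-concave extension of $f$ to those points (Example~\ref{ex:noextension}). The natural remedy is to project them. This looks harmless, because the projection does not increase the distance to the next iterate or to any solution. We show that it is not harmless, and we measure the loss.

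We write $\N=\{0,1,2,\ldots\}$, $s_{+}=\max\{s,0\}$ and $s_{-}=\max\{-s,0\}$. The projector onto a closed convex set $C$ is $\Pro_{C}$. Products of Hilbert spaces carry the usual inner product, and $A\sim B$ means $A/B\to1$.

\subsection{Related work}

For \eqref{eq:bilinear}, with constant step-sizes and the extrapolation $2x^{k}-x^{k-1}$, the method of \cite{Ou} is that of Chambolle and Pock \cite{CP}. Banert, Upadhyaya and Giselsson \cite{BUG} proved weak convergence and an ergodic $O(1/k)$ rate for $\tau\sigma\norm{K}^{2}<4/3$, and showed that this bound is sharp. Smaller extrapolation parameters are treated in \cite{Up}. Condat \cite{Co} showed that summable errors are tolerated. The errors caused by projecting turn out to be square-summable, but not always summable.

There are other ways to stay feasible. Popov \cite{Po} predicts the next iterate by an additional gradient step, and the methods in \cite{HA,BCS} extrapolate gradients instead of points. One can also omit the extrapolation, and then the iterates may fail to converge on bilinear games; see \cite{NIKD}. Malitsky's reflected gradient method \cite{Ma}, like \cite{Ou}, uses possibly infeasible points. We know of no earlier analysis of projected extrapolation for the schemes of \cite{CP,Ou}.

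Several of our tools are borrowed. Prescribing the iterates first and taking their convex hull afterwards is the interpolation technique of \cite{THG}. Hundal \cite{Hu} built a counterexample for projection methods from a curve in Hilbert space. Slow rotations are a standard source of lower bounds for splitting methods \cite{DY}. The monotone residual in Lemma~\ref{lem:two} adapts an argument for the proximal point method \cite{BL}; related estimates for the reflected gradient method appear in \cite{CZ}.

\subsection{Comparison with related work}

For constant step-sizes, the hypotheses of \cite[Theorems~4.1 and~4.2]{Ou} force the extrapolation parameters to be $(\alpha,\beta)=(1,0)$ and require $\tau\norm{K}<1/2$ and $\sigma\norm{K}<1/2$. We keep $(\alpha,\beta)=(1,0)$, add the projection, and put $\rho:=\tau\sigma L^{2}$. Our examples exist for every $\rho\in\,]0,1]$, so they cover that range. They are infinite-dimensional and have $g=h=0$.
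\begin{itemize}
\item In \cite{Ou} the iterates are bounded and their averages $(\hat{x}_{k},\hat{y}_{k})$ have weak cluster points, in arbitrary Hilbert spaces. With the projection both conclusions fail, and the growth can be polynomial (Theorem~\ref{th:lower}(i)).
\item The proof of \cite[Theorem~4.1]{Ou} gives $|f(\hat{x}_{k},\hat{y}_{k})-f^{*}|=O(1/k)$. With the projection and $\rho<1$ the values still converge, but the worst-case order lies between $k^{-1+\rho/50}$ and $k^{-1+\rho}$ (Theorems~\ref{th:upper}(i) and~\ref{th:lower}(i)).
\item Bounding $X$ and $Y$ restores neither the rate nor the weak convergence proved in \cite{BUG}. For $\rho<1$ the worst-case order is then exactly $(\log k)/k$ (Theorems~\ref{th:upper}(ii) and~\ref{th:lower}(ii)).
\item At any prescribed large iteration $N$, the lower bounds on the values also hold for games on polytopes with $O(N)$ vertices (Corollary~\ref{cor:finite}).
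\end{itemize}
None of this contradicts \cite{Ou}, whose theorems concern the unprojected scheme.

\subsection{Outline}

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:method} states the projected scheme and its basic inequalities. Section~\ref{sec:upper} contains the upper bounds. The examples, which are our main result, are built in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

In this section $C$ is a nonempty closed convex subset of a Hilbert space $\mathcal{H}$, and $z\in\mathcal{H}$.

\begin{fact}\label{fact:prox} {\rm\cite[Proposition~12.26]{BC}}
Let $\varphi:C\to\R$ be convex and lower semicontinuous. A point $\bar{z}\in C$ minimizes $\varphi+\frac12\norm{\cdot-z}^{2}$ over $C$ if and only if
\[
(\forall z'\in C)\quad \varphi(\bar{z})-\varphi(z')\le\innp{z-\bar{z},\bar{z}-z'}.
\]
\end{fact}

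The case $\varphi=0$ gives the next fact.

\begin{fact}\label{fact:proj}
The following hold.
\begin{enumerate}
\item $(\forall z'\in C)$ $\norm{\Pro_{C}z-z'}\le\norm{z-z'}$.
\item Let $C$ be the closed convex hull of $S$, and let $\bar{z}\in S$. If $\innp{z-\bar{z},z'-\bar{z}}\le0$ for all $z'\in S$, then $\Pro_{C}z=\bar{z}$.
\item If $C'\subseteq C$ is closed and convex and contains $\Pro_{C}z$, then $\Pro_{C'}z=\Pro_{C}z$.
\end{enumerate}
\end{fact}

As in \cite{Ou}, we estimate function values through gaps. Since $f(x^{*},y)\le f^{*}\le f(x,y^{*})$, every $(x,y)\in X\times Y$ satisfies
\begin{equation}\label{eq:valuegap}
|f(x,y)-f^{*}|\le\max\{f(x,y)-f(x^{*},y),\ f(x,y^{*})-f(x,y)\}.
\end{equation}

\section{The method with projected extrapolation}\label{sec:method}

\subsection{Algorithm}

Let $\tau,\sigma>0$ and $(x^{0},y^{0})\in X\times Y$, and put $\bar{x}^{0}=x^{-1}=x^{0}$. For $k\in\N$ let
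\begin{subequations}\label{eq:scheme}
\begin{align}
y^{k+1}&=\argmax_{y\in Y}\Big\{f(\bar{x}^{k},y)-\frac{1}{2\sigma}\norm{y-y^{k}}^{2}\Big\},\\
x^{k+1}&=\argmin_{x\in X}\Big\{f(x,y^{k+1})+\frac{1}{2\tau}\norm{x-x^{k}}^{2}\Big\},\\
\bar{x}^{k+1}&=\Pro_{X}(2x^{k+1}-x^{k}).\label{eq:scheme:bar}
\end{align}
\end{subequations}
Deleting $\Pro_{X}$ from \eqref{eq:scheme:bar} gives the scheme of \cite[Section~3]{Ou} with $\alpha_{k}\equiv1$ and $\beta_{k}\equiv0$. We write
\[
z^{k}:=(x^{k},y^{k}),\qquad z^{*}:=(x^{*},y^{*}),\qquad (\hat{x}_{k},\hat{y}_{k}):=\frac{1}{k+1}\sum_{i=1}^{k+1}z^{i}.
\]
Without the projection, the scheme may be undefined.

\begin{example}\label{ex:noextension}
Let $X=[0,1]$, $Y=\R$ and $f(x,y)=x(2-\sqrt{1+y^{2}})$. Then \eqref{eq:coupling} holds with $L=1$, and $(0,0)$ is a saddle-point. From $(x^{0},y^{0})=(\min\{\tau,1\},0)$ we get $x^{1}=0$, so $\tilde{x}:=2x^{1}-x^{0}<0$. There is no real-valued convex-concave extension of $f$ to $[\tilde{x},1]\times\R$.
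\end{example}

\begin{proof}
Convexity in $x$ would give $f(\tilde{x},y)\ge\tilde{x}f(1,y)$. The right side tends to $+\infty$ as $y\to\pm\infty$, so $f(\tilde{x},\cdot)$ could not be concave.
\end{proof}

The change of variables $(x,y)\mapsto(x/\sqrt{\tau},y/\sqrt{\sigma})$ commutes with the projection in \eqref{eq:scheme:bar} and preserves $\rho=\tau\sigma L^{2}$. \emph{We therefore take $\tau=\sigma=1$ and $L=\sqrt{\rho}$ from now on.} For $f(x,y)=\innp{Kx,y}$ the scheme then reads
\begin{equation}\label{eq:game}
y^{k+1}=\Pro_{Y}(y^{k}+K\bar{x}^{k}),\quad x^{k+1}=\Pro_{X}(x^{k}-K^{*}y^{k+1}),\quad \bar{x}^{k+1}=\Pro_{X}(2x^{k+1}-x^{k}).
\end{equation}

\subsection{Auxiliary results}

The scheme is a proximal point method whose errors are bounded by second differences.

\begin{lemma}\label{lem:inexact}
For every $k\in\N$ there is $e_{k}\in\mathcal{H}_{2}$ such that
\begin{equation}\label{eq:error}
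\norm{e_{k}}\le\sqrt{\rho}\,\norm{x^{k+1}-2x^{k}+x^{k-1}}
\end{equation}
and such that $q^{k+1}:=z^{k}-z^{k+1}+(0,e_{k})$ satisfies
\begin{equation}\label{eq:residual}
(\forall z=(x,y)\in X\times Y)\quad f(x^{k+1},y)-f(x,y^{k+1})\le\innp{q^{k+1},z^{k+1}-z}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta:=\sqrt{\rho}\norm{\bar{x}^{k}-x^{k+1}}$. By Fact~\ref{fact:proj}(i), $\delta$ is at most the right side of \eqref{eq:error}. Let $\varphi$ equal $-f(x^{k+1},\cdot)$ on $Y$ and $+\infty$ elsewhere. Fact~\ref{fact:prox} for the $y$-step and \eqref{eq:coupling} show that $y^{k+1}$ minimizes
\[
\varphi-\innp{y^{k}-y^{k+1},\cdot}+\delta\norm{\cdot-y^{k+1}}.
\]
The last two terms are continuous. So the subdifferential sum rule gives $e_{k}$ with $\norm{e_{k}}\le\delta$ and $y^{k}-y^{k+1}+e_{k}\in\partial\varphi(y^{k+1})$. Adding this subgradient inequality to Fact~\ref{fact:prox} for the $x$-step gives \eqref{eq:residual}.
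\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $\rho<1$, and put $R_{k}:=\norm{z^{k}-z^{*}}$. The following hold.
\begin{enumerate}
\item $(\forall k\ge1)$ $\norm{q^{k+1}}^{2}+\frac{1-\rho}{\rho}\norm{e_{k}}^{2}\le\norm{q^{k}}^{2}$.
\item $(\forall k\in\N)$ $R_{k+1}^{2}+\norm{q^{k+1}}^{2}\le(R_{k}+\norm{e_{k}})^{2}$.
\item Each of $R_{1}$, $\norm{q^{1}}$ and $\norm{e_{0}}$ is at most $R_{0}/(1-\sqrt{\rho})$.
\item For all $k\in\N$ and $z=(x,y)\in X\times Y$,
\[
f(\hat{x}_{k},y)-f(x,\hat{y}_{k})\le\frac{1}{2(k+1)}\Big(\norm{z^{0}-z}^{2}+\sum_{i=0}^{k}\big(2\norm{e_{i}}\norm{z^{i}-z}+\norm{e_{i}}^{2}\big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Use \eqref{eq:residual} at index $k$ with $z=z^{k}$ and at index $k-1$ with $z=z^{k+1}$. The sum is $\innp{q^{k+1}-q^{k},z^{k+1}-z^{k}}\ge0$. Since $z^{k+1}-z^{k}=(0,e_{k})-q^{k+1}$, this means
\[
\norm{q^{k+1}}^{2}+\norm{q^{k+1}-q^{k}-(0,e_{k})}^{2}\le\norm{q^{k}}^{2}+\norm{e_{k}}^{2}.
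\]
The first component of $q^{k+1}-q^{k}$ is $-(x^{k+1}-2x^{k}+x^{k-1})$. By \eqref{eq:error}, the second term on the left is therefore at least $\norm{e_{k}}^{2}/\rho$.

(ii)\&(iv): Expand the square of $z^{k}+(0,e_{k})-z=(z^{k+1}-z)+q^{k+1}$ and use \eqref{eq:residual}:
\[
2\big(f(x^{k+1},y)-f(x,y^{k+1})\big)+\norm{z^{k+1}-z}^{2}+\norm{q^{k+1}}^{2}\le(\norm{z^{k}-z}+\norm{e_{k}})^{2}.
\]
Taking $z=z^{*}$ gives (ii). Summing and applying Jensen's inequality gives (iv).

(iii): We have $\norm{e_{0}}\le\sqrt{\rho}\norm{x^{1}-x^{0}}\le\sqrt{\rho}\norm{q^{1}}$. Combine this with (ii) for $k=0$.
\end{proof}

\section{Convergence results}\label{sec:upper}

\begin{theorem}\label{th:upper}
Suppose that $\rho<1$. There is a constant $C$, depending only on $\rho$, such that the iterates of \eqref{eq:scheme} satisfy the following for all $k\ge1$.
\begin{enumerate}
\item $\norm{z^{k}-z^{*}}\le CR_{0}k^{\rho/2}$ and $|f(\hat{x}_{k},\hat{y}_{k})-f^{*}|\le CR_{0}^{2}k^{-1+\rho}$.
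\item If $X\times Y$ has finite diameter $\Delta$, then $|f(\hat{x}_{k},\hat{y}_{k})-f^{*}|\le C\Delta^{2}\log(k+1)/k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The value of $C$ may change from line to line. Put $B_{k}:=\sqrt{k}\norm{q^{k}}$. Lemma~\ref{lem:two}(i),(iii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:block}
\sum_{i=0}^{\infty}\norm{e_{i}}^{2}\le CR_{0}^{2}\quad\text{and}\quad(\forall k\ge1)\ \sum_{i=k}^{2k-1}\norm{e_{i}}\le CB_{k}.
\end{equation}

(i): Let $\Phi_{k}:=R_{k}^{2}+\frac{k}{1-\rho}\norm{q^{k}}^{2}$. By Lemma~\ref{lem:two}(i),(ii),
\begin{align*}
\Phi_{k+1}&\le(R_{k}+\norm{e_{k}})^{2}+\frac{k+\rho}{1-\rho}\norm{q^{k+1}}^{2}\\
&\le\Big(1+\frac{\rho}{k}\Big)R_{k}^{2}+\Big(1+\frac{k}{\rho}\Big)\norm{e_{k}}^{2}+\frac{k+\rho}{1-\rho}\norm{q^{k}}^{2}-\frac{k+\rho}{\rho}\norm{e_{k}}^{2}=\Big(1+\frac{\rho}{k}\Big)\Phi_{k}.
\end{align*}
With Lemma~\ref{lem:two}(iii) this yields $\Phi_{k}\le CR_{0}^{2}k^{\rho}$. Hence $R_{k}$ and $B_{k}$ are at most $CR_{0}k^{\rho/2}$. Summing \eqref{eq:block} over dyadic blocks gives $\sum_{i=0}^{k}\norm{e_{i}}\le CR_{0}k^{\rho/2}$. The points $(x^{*},\hat{y}_{k})$ and $(\hat{x}_{k},y^{*})$ lie within $CR_{0}k^{\rho/2}$ of $z^{0},\ldots,z^{k}$. Apply Lemma~\ref{lem:two}(iv) to these two points and use \eqref{eq:valuegap}.

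(ii): Sum Lemma~\ref{lem:two}(ii) from $k$ to $2k-1$. Since $\norm{q^{i}}$ is nonincreasing and $R_{i}\le\Delta$, \eqref{eq:block} gives
\[
B_{2k}^{2}\le C\Delta^{2}+C\Delta B_{k}.
\]
By induction $B_{k}\le C\Delta$ whenever $k$ is a power of two. Thus $\sum_{i=0}^{k}\norm{e_{i}}\le C\Delta\log(k+1)$, and we conclude as in (i).
\end{proof}

\section{Lower bounds}\label{sec:lower}

The idea is as follows. The primal iterates run along the curved edge of a flat face of $X$. Each extrapolated point overshoots this edge by about one second difference. We shape $X$ so that the projection lifts the point off the face, in a direction of our choice. The operator $K$ passes this displacement to the dual variable, where it amplifies slow oscillations. These oscillations produce the second differences of later iterations.

Fix $\rho\in\,]0,1]$ and $p\in\{0,\rho/100\}$, and put
\[
\eta:=\frac{\rho}{16},\quad c:=p+\frac{\eta}{4},\quad \nu:=1+\frac{\eta}{2},\quad a:=\frac{7}{25}\sqrt{\rho},\quad b:=\frac{24}{25}\sqrt{\rho},
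\]
\[
\Lambda:=\tfrac12\sqrt{\Gamma(\eta/2)},\qquad D_{t}:=\Lambda\sqrt{\nu\eta/2}\;t^{p-1}.
\]
Implied constants in this section depend only on $\rho$.

\subsection{A curve in Hilbert space}

Let $\mathcal{E}:=L^{2}(]0,\infty[,\omega^{\eta-1}d\omega)$ and $\kappa(\omega):=\min\{\omega,a\}$. For $t\ge1$ define the following functions of $\omega$:
\[
u(t):=t^{c}e^{-t\omega^{2}/2}\sin(t\omega),\qquad \chi(t):=t^{c}e^{-t\omega^{2}/2}\cos(t\omega).
\]
For $t\ge2$ put $t_{*}:=t+\frac32-\frac{c}{\nu}$ and
\begin{gather}
\tilde{u}(t):=2u(t)-u(t-1),\qquad n(t):=\tfrac12\omega^{2}u(t_{*}),\qquad \bar{u}(t):=\tilde{u}(t)-n(t),\notag\\
v(t):=\frac{u(t-1)-u(t)}{\kappa},\qquad w(t):=\frac{v(t+1)-v(t)-\kappa\bar{u}(t)}{b}.\label{eq:vw}
\end{gather}
Here $u$ and $v$ will be components of the primal and dual iterates, $n$ a component of the normal to $X$, and $w$ the displacement off the face. A prime on $u$ or $n$ denotes a derivative in $t$.

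For $i\in\{0,1,2\}$ let $\psi_{i}(\theta):=\int_{0}^{\infty}\omega^{2i+\eta-1}e^{-\omega^{2}}\cos(\theta\omega)\,d\omega$. Then $\psi_{i}(0)=\frac12\Gamma(i+\eta/2)$, and $\psi_{i}$ vanishes at infinity by the Riemann--Lebesgue lemma. The product formula for sines gives
\begin{equation}\label{eq:kernel}
\innp{\omega^{i}u(s),\omega^{i}u(t)}=\frac{(st)^{c}}{2m^{i+\eta/2}}\Big(\psi_{i}\Big(\frac{s-t}{\sqrt{m}}\Big)-\psi_{i}(2\sqrt{m})\Big),\qquad m:=\frac{s+t}{2}.
\end{equation}
The same formula holds for $\chi$, with the two values of $\psi_{i}$ added.

\begin{lemma}\label{lem:sizes}
The following hold as $t\to\infty$ and $k\to\infty$.
\begin{enumerate}
\item $\norm{u(t)}\sim\norm{\chi(t)}\sim\Lambda t^{p}$ and $\norm{n(t)}\sim D_{t}/2$.
\item For fixed $k_{0}\in\N$, $\norm{\frac1k\sum_{i=1}^{k}u(k_{0}+i)}=o(k^{p})$.
\item $\norm{v(t)}\sim\Lambda t^{p}$ and $\norm{n'(t)}=O(D_{t}/\sqrt{t})$.
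\item $b\norm{w(t)}\sim2c\Lambda t^{p-1}$. Consequently, $\norm{w(t)}\le0.31D_{t}$ for all large $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Take $s=t$ in \eqref{eq:kernel}, and use $2c-\eta/2=2p$ and $\Gamma(2+\eta/2)=\nu(\eta/2)\Gamma(\eta/2)$.

(ii): The squared norm is the mean of $\innp{u(s),u(t)}$ over $k^{2}$ pairs. In \eqref{eq:kernel} we have $(st)^{c}m^{-\eta/2}\le m^{2p}$, so every term is $O(k^{2p})$. If $|s-t|\ge k^{2/3}$, both arguments of $\psi_{0}$ tend to infinity in modulus, uniformly, and the term is $o(k^{2p})$. The other pairs form a fraction $O(k^{-1/3})$ of the total.

(iii)\&(iv): On $\{\omega>a\}$ we have $\kappa=a$, and all the functions involved have exponentially small norms there. So we may restrict to $\omega\le a$, where $\kappa=\omega\le1$.

Write $u(t)=t^{c}\operatorname{Im}e^{t\mu}$ with $\mu:=-\omega^{2}/2+\mathrm{i}\omega$. Leibniz's rule and $|\sin t\omega|\le2\omega/(\omega+1/t)$ give
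\[
|u^{(i)}(t)|\le C\omega(\omega+1/t)^{i-1}t^{c}e^{-t\omega^{2}/2}\qquad(0\le i\le4).
\]
Since $\norm{\omega^{l}e^{-t\omega^{2}/2}}=O(t^{-l/2-\eta/4})$ for $l\ge0$, it follows that
\begin{equation}\label{eq:orders}
\Big\lVert\omega^{l-1}\sup_{|s-t|\le1}|u^{(i)}(s)|\Big\rVert=O\big(t^{p-(i+l-1)/2}\big)\qquad(l\in\N,\ i+l\ge1).
\end{equation}
Since $\norm{(\omega+1/t)^{-1}}=O(t^{1-\eta/2})$, we also have
\begin{equation}\label{eq:low}
\norm{u(t)/\omega}=O(t^{c+1-\eta/2})=o(t^{p+1}).
\end{equation}

The case $i=1$, $l=3$ of \eqref{eq:orders} gives the bound on $n'$. By Taylor's formula, $v(t)$ differs from
\[
-\frac{u'(t)}{\omega}=-\chi(t)-\Big(\frac{c}{t}-\frac{\omega^{2}}{2}\Big)\frac{u(t)}{\omega}
\]
by at most $\sup_{|s-t|\le1}|u''(s)|/\omega$. So \eqref{eq:orders} and \eqref{eq:low} give $\norm{v(t)+\chi(t)}=o(t^{p})$, which proves (iii).

Next, \eqref{eq:vw} and Taylor's formula give
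\[
bw(t)=\omega n(t)-\frac{u(t+1)-2u(t)+u(t-1)+\omega^{2}\tilde{u}(t)}{\omega}
=\omega n(t)-\frac{u''(t)+\omega^{2}u'(t)+\omega^{2}u(t)+T}{\omega},
\]
where $|T|\le\sup_{|s-t|\le1}|u^{(4)}(s)|+\omega^{2}\sup_{|s-t|\le1}|u''(s)|$. From $\mu^{2}+\omega^{2}\mu+\omega^{2}=-\omega^{4}/4$ and $2\mu+\omega^{2}=2\mathrm{i}\omega$ we get
\[
u''(t)+\omega^{2}u'(t)+\omega^{2}u(t)=\frac{2c\omega}{t}\chi(t)+\Big(\frac{c(c-1)}{t^{2}}-\frac{\omega^{4}}{4}\Big)u(t).
\]
By \eqref{eq:orders}, the functions $\omega n(t)$, $T/\omega$ and $\omega^{3}u(t)$ have norm $O(t^{p-3/2})$. With \eqref{eq:low} we obtain $\norm{bw(t)+2c\chi(t)/t}=o(t^{p-1})$. Finally,
\[
\lim_{t\to\infty}\frac{\norm{w(t)}}{D_{t}}=\frac{2c}{b\sqrt{\nu\eta/2}}\le2\Big(\frac{1}{100}+\frac{1}{64}\Big)\frac{25}{24}\sqrt{32}<0.31.\qedhere
\]
\end{proof}

The next lemma is the geometric core. It says that $n(t)$ separates $\bar{u}(t)$ from all the other points of the construction, with a margin.

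\begin{lemma}\label{lem:exposed}
For every sufficiently large integer $k_{0}$ the following holds. Let $s,t\ge k_{0}$ be integers. Let $U$ be $0$, or $u(s)$, or $\bar{u}(s)$ with $s\ne t$. Then
\begin{equation}\label{eq:exposed}
\innp{n(t),U-\bar{u}(t)}\le-\tfrac29D_{t}^{2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $F(s):=\innp{n(t),u(s)}$ and $\phi:=\psi_{1}/\psi_{1}(0)$. With $m:=(s+t_{*})/2$, formula \eqref{eq:kernel} becomes
\begin{equation}\label{eq:F}
F(s)=E\,Q(s)\Big(\phi\Big(\frac{s-t_{*}}{\sqrt{m}}\Big)-\phi(2\sqrt{m})\Big),\qquad
E:=\frac{t_{*}D_{t_{*}}^{2}}{2\nu},\quad Q(s):=\Big(\frac{s}{t_{*}}\Big)^{c}\Big(\frac{m}{t_{*}}\Big)^{-\nu}.
\end{equation}
Since $s\le2m$, $t_{*}\le2m$ and $c<\nu$, we have $Q\le2^{\nu}$. The function $\phi$ satisfies $\phi(\theta)<1$ for $\theta\neq0$ and $\phi(\theta)=1-\nu\theta^{2}/2+O(\theta^{4})$.

The function $\omega^{1+\eta}e^{-\omega^{2}}$ and its derivative vanish at $0$, and its second derivative is integrable. Two integrations by parts and the Riemann--Lebesgue lemma therefore give $\phi(\theta)=o(\theta^{-2})$ at infinity. In particular, $\phi(2\sqrt{m})=o(1/t)$ uniformly in $s$.

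\emph{Step 1: $s$ is close to $t$.} Write $s=t+j$ and $d:=s-t_{*}$. Uniformly for $|j|\le\sqrt{t}+1$, expanding \eqref{eq:F} gives
\[
\frac{F(s)}{E}=1+\frac{\nu}{t_{*}}\Big(\Big(\frac{c}{\nu}-\frac12\Big)d-\frac{d^{2}}{2}\Big)+O\Big(\frac{1+j^{4}}{t^{2}}\Big)+o\Big(\frac1t\Big).
\]
Our choice of $t_{*}$ makes $d-c/\nu+1/2=j-1$. Completing the square, we find $F_{0}$, independent of $j$, such that
\[
F(t+j)=F_{0}+D_{t}^{2}\Big(-\frac{(j-1)^{2}}{4}+o(1)+O(j^{4}/t)\Big).
\]
Hence, for $|j|\le\sqrt{t}$,
\[
\innp{n(t),\tilde{u}(t+j)}=2F(t+j)-F(t+j-1)=F_{0}+D_{t}^{2}\Big(\frac12-\frac{j^{2}}{4}+o(1)+O(j^{4}/t)\Big).
\]
Lemma~\ref{lem:sizes}(i),(iii) also gives $\innp{n(t),n(t+j)}=D_{t}^{2}\big(\frac14+o(1)+O(|j|/\sqrt{t})\big)$.

Fix $\delta\in\,]0,1]$ small enough. For large $t$ and $|j|\le\delta\sqrt{t}$, the total error in each of the next two lines is then at most $(1+j^{2})/400$:
\begin{align*}
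D_{t}^{-2}\innp{n(t),u(t+j)-\bar{u}(t)}&\le-\frac{1+(j-1)^{2}}{4}+\frac{1+j^{2}}{400},\\
D_{t}^{-2}\innp{n(t),\bar{u}(t+j)-\bar{u}(t)}&\le-\frac{j^{2}}{4}+\frac{1+j^{2}}{400}.
\end{align*}
Since $1+j^{2}\le3(1+(j-1)^{2})$, the first bound is at most $-\frac14+\frac{3}{400}<-\frac29$. For integers $j\neq0$ the second is at most $-\frac14+\frac{2}{400}<-\frac29$.

\emph{Step 2: $|s-t|>\delta\sqrt{t}$, or $U=0$.} We claim that
\begin{equation}\label{eq:uniform}
\sup_{s\ge1}\Big|\frac{F(s)}{E}-\phi\Big(\frac{s-t}{\sqrt{t}}\Big)\Big|\to0\qquad(t\to\infty).
\end{equation}
Fix $A>0$. On $|s-t|\le A\sqrt{t}$ we have $Q\to1$ and $m/t\to1$ uniformly, so the difference tends to $0$ there. Elsewhere $|s-t_{*}|/\sqrt{m}\ge A/2$ for large $t$. As $Q$ is bounded and $\phi$ vanishes at infinity, both terms are then small if $A$ is large. This proves the claim.

Since $\phi$ is uniformly continuous, \eqref{eq:uniform} also holds for $2F(s)-F(s-1)$, $s\ge2$, in place of $F(s)$. Let $\gamma:=1-\sup_{|\theta|\ge\delta}\phi(\theta)\in\,]0,1]$. Uniformly in $s$, we obtain
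\[
\innp{n(t),\tilde{U}-\tilde{u}(t)}\le-(\gamma-o(1))E\qquad\text{for }\tilde{U}\in\{0,u(s),\tilde{u}(s)\}.
\]
To deduce \eqref{eq:exposed} it remains to absorb
\[
\norm{n(t)}^{2}+\norm{n(t)}\norm{n(s)}+\tfrac29D_{t}^{2}=O(D_{t}D_{k_{0}}).
\]
Now $E$ is of order $tD_{t}^{2}$, hence of order $t^{p}D_{t}\ge D_{t}$, while $D_{k_{0}}\to0$. So \eqref{eq:exposed} holds when $k_{0}$ is large.
\end{proof}

\subsection{The games}

If $f(x,y)=\innp{Kx,y}$, $0\in X$ and $0\in Y$, then $(0,0)$ is a saddle-point and $f^{*}=0$.

\begin{theorem}\label{th:lower}
Let $\rho\in\,]0,1]$. There are separable Hilbert spaces $\mathcal{H}_{1},\mathcal{H}_{2}$, a linear operator $K:\mathcal{H}_{1}\to\mathcal{H}_{2}$ with $\norm{K}^{2}=\rho$, and a constant $C>0$ for which the following hold.
\begin{enumerate}
\item Let $Y=\mathcal{H}_{2}$. There are a closed convex set $X\ni0$ and a starting point in $X\times Y$ such that the iterates of \eqref{eq:game} satisfy, for all large $k$,
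\[
\min\{\norm{x^{k}},\norm{y^{k}},\norm{\hat{y}_{k}}\}\ge Ck^{\rho/100}\quad\text{and}\quad f(\hat{x}_{k},\hat{y}_{k})-f^{*}\ge Ck^{-1+\rho/50}.
\]
\item There are bounded closed convex sets $X\ni0$ and $Y\ni0$ and a starting point in $X\times Y$ such that, for the iterates of \eqref{eq:game}, neither $(y^{k})_{k\in\N}$ nor $(\hat{y}_{k})_{k\in\N}$ converges weakly, and for all large $k$,
\[
f(\hat{x}_{k},\hat{y}_{k})-f^{*}\ge C\,\frac{\log k}{k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p=\rho/100$ for (i) and $p=0$ for (ii). We write down the sequences and then check that \eqref{eq:game} generates them.

\emph{Step 1: two scalar coordinates.} These will make the loss visible in the function value. For $\varepsilon>0$ put
\begin{gather*}
\xi(t):=\varepsilon t^{p-1}(\sin\log t)_{+},\qquad \vartheta(t):=\varepsilon t^{p}(\sin\log t)_{-},\qquad \bar{\xi}(t):=(2\xi(t)-\xi(t-1))_{+},\\
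\zeta(t):=\frac{\xi(t-1)-\xi(t)+\vartheta(t)}{a},\qquad w_{1}(t):=\frac{\zeta(t+1)-\zeta(t)-a\bar{\xi}(t)}{b}.
\end{gather*}
Both $\xi(t)$ and $\vartheta(t+1)-\vartheta(t)$ are $O(\varepsilon t^{p-1})$. So we can fix $\varepsilon$ such that $|w_{1}(t)|\le0.1D_{t}$ and $|\zeta(t)|\le\Lambda t^{p}/2$ for $t\ge2$. Let
\[
V(t):=(v(t),\zeta(t)),\qquad W(t):=(w(t),w_{1}(t)),\qquad r(t):=D_{t}/3.
\]
Note that $0.31^{2}+0.1^{2}<1/9$. By Lemma~\ref{lem:sizes}(iv) we can fix $k_{0}\ge2$ as in Lemma~\ref{lem:exposed} such that
\begin{equation}\label{eq:cone}
(\forall t\ge k_{0})\quad\norm{W(t)}\le r(t).
\end{equation}

\emph{Step 2: the game.} Let $\mathcal{F}:=\mathcal{E}\times\R$, $\mathcal{H}_{1}:=\mathcal{E}\times\mathcal{F}\times\R\times\R$ and $\mathcal{H}_{2}:=\mathcal{F}\times\R$. Define
\[
K(u,W,r,\xi):=\big((\kappa u,a\xi)+bW,\ br\big).
\]
For $V=(v,\zeta)$ we have $K^{*}(V,\lambda)=(\kappa v,bV,b\lambda,a\zeta)$. Hence $\norm{K}^{2}=a^{2}+b^{2}=\rho$.

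Let $X_{0}\subseteq\mathcal{E}\times\mathcal{F}\times\R$ be the closed convex hull of the points
\begin{equation}\label{eq:generators}
(0,0,0),\qquad(u(s),0,0),\qquad(\bar{u}(s),W(s),r(s))\qquad(s\in\N,\ s\ge k_{0}).
\end{equation}
By \eqref{eq:cone}, $X_{0}$ lies in the cone $\mathcal{C}:=\{(u,W,r):\norm{W}\le r\}$. From now on $t:=k_{0}+k$. Put
\[
x^{k}:=(u(t),0,0,\xi(t))\quad(k\ge0),
\]
\[
\bar{x}^{k}:=(\bar{u}(t),W(t),r(t),\bar{\xi}(t)),\qquad y^{k}:=(V(t),\lambda_{k})\quad(k\ge1),
\]
and let $\bar{x}^{0}:=x^{0}$ and $y^{0}:=y^{1}-Kx^{0}$. We now choose $X$, $Y$ and the numbers $\lambda_{k}$ so that
\begin{equation}\label{eq:lambda}
(\forall k\ge1)\quad\lambda_{k}\ge\norm{V(t)}.
\end{equation}

For (i), let $X:=X_{0}\times[0,\infty[$ and $\lambda_{k+1}:=\lambda_{k}+br(t)$. By \eqref{eq:cone}, Lemma~\ref{lem:sizes}(iv) and $c>p$, we have $\lambda_{k}-\lambda_{1}\ge2\Lambda t^{p}$ for large $k$. By Lemma~\ref{lem:sizes}(iii), $\norm{V(t)}\le(\frac32+o(1))\Lambda t^{p}$. So \eqref{eq:lambda} holds if $\lambda_{1}$ is large enough.

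For (ii), all the functions of $t$ above are bounded, and so is $X_{0}$. Choose $R$ larger than every $\norm{V(t)}$, every $2\xi(t)$, and the norm of the $\mathcal{F}$-component of $y^{0}$. Let
\[
X:=X_{0}\times[0,R],\qquad Y:=\{V\in\mathcal{F}:\norm{V}\le R\}\times[-R,R],\qquad\lambda_{k}:\equiv R.
\]
In both cases $(x^{0},y^{0})\in X\times Y$.

\emph{Step 3: the sequences satisfy \eqref{eq:game}.} The $y$-step holds for $k=0$ by the choice of $y^{0}$. For $k\ge1$, the definitions of $w$ and $w_{1}$ give
\[
y^{k}+K\bar{x}^{k}=(V(t+1),\lambda_{k}+br(t)),
\]
whose projection onto $Y$ is $y^{k+1}$ in both cases.

For the $x$-step, the definitions of $v$ and $\zeta$ give, for $k\ge0$,
\[
x^{k}-K^{*}y^{k+1}=\big(u(t+1),\,-bV(t+1),\,-b\lambda_{k+1},\,\xi(t+1)-\vartheta(t+1)\big).
\]
By \eqref{eq:lambda}, the first three components project onto $\mathcal{C}$ at $(u(t+1),0,0)$. This point lies in $X_{0}$, so it is also their projection onto $X_{0}$, by Fact~\ref{fact:proj}(iii). The last component projects to $\xi(t+1)$, because $\xi$ and $\vartheta$ are nonnegative and $\xi\vartheta=0$.

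For the extrapolation step let $k\ge1$. Then $2x^{k}-x^{k-1}=(\tilde{u}(t),0,0,2\xi(t)-\xi(t-1))$, and the last component projects to $\bar{\xi}(t)$. Subtracting $(\bar{u}(t),W(t),r(t))$ from the first three components leaves $(n(t),-W(t),-r(t))$. Let $(U,W_{0},r_{0})$ be any other point in \eqref{eq:generators}. The inner product required in Fact~\ref{fact:proj}(ii) equals
\[
\innp{n(t),U-\bar{u}(t)}+\big(\norm{W(t)}^{2}+r(t)^{2}\big)-\big(\innp{W(t),W_{0}}+r(t)r_{0}\big).
\]
The first term is at most $-\frac29D_{t}^{2}$ by Lemma~\ref{lem:exposed}. By \eqref{eq:cone}, the first bracket is at most $\frac29D_{t}^{2}$ and the second is nonnegative. Hence $\Pro_{X}(2x^{k}-x^{k-1})=\bar{x}^{k}$.

\emph{Step 4: the function values.} Let a hat denote the mean over $t=k_{0}+1,\ldots,k_{0}+k+1$. The $W$- and $r$-components of $\hat{x}_{k}$ vanish, and the sums of $\kappa v$ and $a\zeta-\vartheta$ telescope. Thus
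\begin{equation}\label{eq:value}
f(\hat{x}_{k},\hat{y}_{k})=\frac{\innp{\hat{u}_{k},u(k_{0})-u(k_{0}+k+1)}}{k+1}+\hat{\xi}_{k}\,a\hat{\zeta}_{k},\qquad a\hat{\zeta}_{k}=\hat{\vartheta}_{k}+O(1/k).
\end{equation}
The fraction is $o(k^{2p-1})$ by Lemma~\ref{lem:sizes}(i),(ii). Comparison with an integral gives
\begin{equation}\label{eq:M}
\hat{\vartheta}_{k}=\varepsilon k^{p}\big(M(\log k)+o(1)\big),\qquad M(\ell):=\int_{0}^{1}\theta^{p}\big(\sin(\ell+\log\theta)\big)_{-}\,d\theta.
\end{equation}
The function $M$ is continuous, $2\pi$-periodic and positive, so it is bounded away from $0$.

For large integers $l$, the sum of $\xi(t)$ over the integers in $[e^{2\pi l},e^{2\pi(l+1)}[$ is of exact order $e^{2\pi lp}$. So $k\hat{\xi}_{k}$ is at least of order $k^{p}$ if $p>0$, and at least of order $\log k$ if $p=0$. Inserting these estimates in \eqref{eq:value} proves both lower bounds on the function values.

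\emph{Step 5: the iterates.} In case (i), $\norm{x^{k}}\ge\norm{u(t)}\sim\Lambda k^{p}$. Moreover, $\lambda_{k}\ge2\Lambda k^{p}$ for large $k$, which gives the bounds on $\norm{y^{k}}$ and $\norm{\hat{y}_{k}}$.

In case (ii), $a\zeta(t)=\varepsilon(\sin\log t)_{-}+o(1)$ has no limit. By \eqref{eq:value} and \eqref{eq:M}, $a\hat{\zeta}_{k}=\varepsilon M(\log k)+o(1)$. Since $M'(\ell)+M(\ell)=(\sin\ell)_{-}$, the periodic function $M$ is not constant, so $\hat{\zeta}_{k}$ has no limit either. These are scalar coordinates of $y^{k}$ and $\hat{y}_{k}$, so neither sequence converges weakly.
\end{proof}

Truncating the construction rules out a dimension-free $O(1/k)$ bound in Euclidean spaces.

\begin{corollary}\label{cor:finite}
Let $\rho\in\,]0,1]$. There is $C>0$ such that for every large $N$ there are two bilinear games in finite-dimensional spaces with the following properties. In each, $\norm{K}^{2}\le\rho$, and $X$ and $Y$ are polytopes that contain $0$ and have at most $2N+3$ vertices.
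\begin{enumerate}
\item In the first, some starting point with $\norm{z^{0}}\le1$ gives $f(\hat{x}_{N},\hat{y}_{N})-f^{*}\ge CN^{-1+\rho/50}$.
\item In the second, $X\times Y$ has diameter at most $1$, and some starting point gives $f(\hat{x}_{N},\hat{y}_{N})-f^{*}\ge C(\log N)/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{th:lower}, replace $X$ by $\conv\{0,x^{0},\ldots,x^{N+1},\bar{x}^{1},\ldots,\bar{x}^{N}\}$ and $Y$ by $\conv\{0,y^{0},\ldots,y^{N+1}\}$. By Fact~\ref{fact:proj}(iii), the iterates $z^{1},\ldots,z^{N+1}$ do not change. Restricting the bilinear form to the spans of these polytopes does not increase its norm and does not change \eqref{eq:scheme}. Finally, scale both sets and the starting point by a common factor independent of $N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Projecting the extrapolated point makes the alternating proximity mapping method well defined for functions given only on $X\times Y$. For constant step-sizes, $(\alpha,\beta)=(1,0)$, a Lipschitz coupling and $\rho<1$, the function values at the averages still converge. The other Hilbert space guarantees of \cite{Ou} considered here are lost for every $\rho\in\,]0,1]$, even on bilinear games: boundedness, the existence of weak cluster points of the averages, and the $O(1/k)$ rate.

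Three questions remain open. The worst-case loss in the exponent lies between $\rho/50$ and $\rho$, and we have not determined its exact value. We have not decided whether the iterates converge on every fixed finite-dimensional problem, since the dimension in Corollary~\ref{cor:finite} grows with $N$. Finally, we have not treated the varying parameter sequences allowed in \cite{Ou}.

\end{document}
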